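# Join Sketches Might as Well Be Row Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Sketches (Santos et al., SIGMOD 2021) keep a coordinated sample of each table, and so support any statistic of a join that can be estimated from a sample. We prove a converse. Every $s$-bit sketch, however it hashes or encodes the data, can be simulated by $O(s)$ rows chosen without reading the keys, together with a short header that does not depend on the keys either. The simulation matches the mean of the original estimator on a randomly thinned join, and its variance is no larger. The overhead does not depend on the statistic, the table size or the number of distinct values.

We draw three consequences for statistics that are stable under slight reweighting of the rows. First, whatever can be sketched at key overlap $\alpha$ can be estimated by row sampling at overlap $40\alpha$. Second, for categorical columns, one explicit sketch is optimal for all statistics at once, up to logarithmic factors in size and constant factors in overlap and error. Third, for columns with few values and small overlap, Correlation Sketches themselves are near-optimal for every statistic. In particular, Pearson correlation with kurtosis at most $\kappa$ and error $\varepsilon$ needs $\Omega(\kappa/(\alpha\varepsilon^2))$ bits, and $O(\kappa/(\alpha\varepsilon^2))$ rows suffice.

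## 1 Introduction

A dataset search engine must summarize its tables before it knows what they will be joined with. When a query table arrives, the summaries should reveal which stored columns are related to the query column after the join. Santos, Bessa, Chirigati, Musco and Freire [17] posed this problem for correlation. Their Correlation Sketches keep the rows whose keys have the smallest hash values, and two such sketches yield a uniform sample of the join. They concluded by proposing the development of further sketches for other relationships between unjoined tables. Two examples show what is at stake.

*Example 1: Screening Numerical Predictors.* An analyst wants columns that are correlated with daily bike rentals. Only a small part of each candidate table joins with hers, so most sampled rows are wasted. A sketch that mixed all the rows together, as a random projection does, might use its space better.

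*Example 2: Finding Dependencies.* An analyst wants to know whether the vendor of a contract determines whether it is paid late. There are $q$ vendors, each with a few contracts. A uniform sample says nothing until it contains some vendor twice, which takes about $\sqrt q$ rows. A constant number of rows is enough if they are drawn in groups that share a vendor (Section 5.2).

Uniform sampling is therefore not always the best method, and the alternatives include every possible encoding of a table. This raises a general question.

> *Which relationships between unjoined tables can be estimated from a small sketch, and what should the sketch store?*

Earlier answers concern one statistic at a time, such as intersection size [15], join aggregates [11] or inner products [2, 6]. The difficulty is that a sketch can depend on all the keys at once. A fingerprint, for instance, decides with a few bits whether two tables on the same keys are identical, and no small sample can do this.

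**Our Approach: Converting Sketches into Samples.** We show that this advantage disappears once a sketch must tolerate partial overlap. We run the given sketch on artificial random keys and then eliminate those keys one at a time. Most can simply be dropped. Occasionally we must store the true key of the row, with a label that tells the estimator how to use it.

A label reveals information about the artificial keys that remain, which could force us to store more and more rows. The main step is a labeling rule that preserves the mean and increases neither the variance nor the sensitivity to any remaining key. Each row is then stored with probability at most its original sensitivity, and after thinning these sensitivities sum to $O(s)$.

**Contributions.**

- We simulate an arbitrary $s$-bit sketch by a sample of $O(s)$ rows (Theorem 1). Hence every stable statistic that can be sketched can also be estimated by row sampling (Theorem 2).
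- We give one sketch of a categorical column with $q$ values that stores $O(s\log s\log q)$ keys and competes with every $s$-bit sketch for every stable statistic (Theorem 3).
- For columns with at most $q$ values and overlap $O(1/q)$, we show that Correlation Sketches with $O(qs)$ rows compete with every $s$-bit sketch, with no loss in overlap (Theorem 4).
- We determine the sketch size for Pearson join-correlation, up to the cost of storing one row (Corollary 5).

These results concern space. The estimators produced by the simulation need not be computationally efficient.

## 2 Preliminaries

### 2.1 Tables, Sketches and Samples

A table $\mathcal T_X$ is a list of rows, each with a key and a value from an arbitrary set $\mathcal X$. Its keys are distinct, since repeated keys are aggregated beforehand as in [17]. The query table $\mathcal T_Y$ has values in $\mathcal Y$. Two rows, one from each table, are *partners* if they have the same key.

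The *join distribution* $P$ is the law of the two values in a uniformly random pair of partners. The *overlap* of tables with key sets $K_X,K_Y$ is
$$|K_X\cap K_Y|\,/\max(|K_X|,|K_Y|).$$

**Definition 1 (Sketch).** An *$s$-bit sketch* over a finite key universe $U$ maps $\mathcal T_X$ to a string $M\in\{0,1\}^s$. An *estimator* is a real function $D(M,\mathcal T_Y)$. Both may depend on a shared random seed.

The estimator sees the whole query table, so the definition includes methods that sketch both tables. We extend $M$ and $D$ arbitrarily to lists with repeated keys.

**Definition 2 (Row Sample).** A *row sample* reads the value column of $\mathcal T_X$, but not its keys. It randomly chooses a list $J$ of rows and a *header*, and stores the header with the keys of the rows in $J$. Its estimator sees the seed, the header and the value column of $\mathcal T_Y$. For each entry of $J$, it also learns the position of that row's partner in $\mathcal T_Y$, or that there is none.

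A row sample thus learns how the tables align only through $|J|$ lookups fixed in advance. The chosen rows need not be uniform or independent.

### 2.2 Hellinger Distance

For probability measures $\mu,\nu$, let $\mathrm{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ and
$$H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2=2-2\,\mathrm{Aff}(\mu,\nu).$$
The metric $H$ is at least the total variation distance, and $H^2$ is subadditive over products.

Let $u$ be the uniform measure on $U$. We identify a distribution on $U$ with its density $g$ relative to $u$. Information is measured in nats. By Jensen's inequality,
$$\mathbb E_u[g\ln g]\ \ge\ -2\ln \mathbb E_u\sqrt g\ \ge\ 1-(\mathbb E_u\sqrt g)^2. \tag{1}$$

## 3 Replacing a Sketch by a Sample

Partial overlap enters through the following operation.

**Definition 3 (Thinning).** The *$\rho$-thinning* of a pair of tables keeps all values and redraws the keys. Each row of $\mathcal T_X$ gets an independent uniform key from $U$. Each row of $\mathcal T_Y$ that has a partner copies its partner's new key, independently with probability $\rho$. All remaining rows get fresh uniform keys. We write $D^\rho$ for the output of the sketch and the estimator $D$ on the thinned pair.

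Apart from accidental key collisions, thinning keeps each row of the join independently with probability $\rho$.

### 3.1 The Sample

**Labels.** For a density $g$ on $U$, define a random label with law $Q_g$ as follows. For each $\omega\in U$, with probability $\frac14u(\omega)(\sqrt{g(\omega)}-1)^2$ the label is $(\omega,t)$, where
$$t=\frac49\cdot\frac{\sqrt{g(\omega)}+1}{\sqrt{g(\omega)}-1}\cdot\xi \tag{2}$$
and $\xi$ is an independent exponential variable of mean 1. These probabilities sum to $\frac14H^2(g,1)\le\frac12$. With the remaining probability, the label is $\bot$.

**Sample Construction.** Fix a sketch and $0<\rho\le 1/20$.

1. Give each row $i$ of $\mathcal T_X$ an independent uniform artificial key $x_i\in U$. Let $M$ be the sketch of the resulting table.
2. Put each row in a set $R$ independently with probability $9\rho$. Renumber the rows so that $R=\{1,\dots,d\}$.
3. For $i=d,d-1,\dots,1$, let $g_i$ be the conditional density of $x_i$ given the seed, $R$, $M$, the keys $x_1,\dots,x_{i-1}$ and the labels $O_{i+1},\dots,O_d$. Draw $O_i\sim Q_{g_i}$ with fresh randomness.
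4. Let $J$ list the rows with $O_i\ne\bot$. The header consists of $M$ and the labels of these rows.

None of these steps reads the true keys.

### 3.2 Estimating from the Sample

Each label defines a signed measure on $U$ of total mass one:
$$\sigma_\bot=u,\qquad \sigma_{(\omega,t)}=(1-t)\,u+t\,\delta_\omega .$$
For row $j$ of $\mathcal T_Y$, put $\nu_j=\sigma_{O_i}$ if $j$ is the partner of some $i\in J$, and put $\nu_j=u$ otherwise. Let $\mathcal T_Y[y]$ be the query table with its keys replaced by the vector $y$. The estimate is
$$Z_D=\sum_y D(M,\mathcal T_Y[y])\prod_j\nu_j(y_j). \tag{3}$$
It uses only the information allowed by Definition 2. The following theorem is proved in the appendix.

**Theorem 1.** *For every $s$-bit sketch and every $0<\rho\le1/20$, the row sample above satisfies $\mathbb E|J|\le6\rho s$ on every table. For every estimator $D$, and every pair of tables on which $D^\rho$ has finite variance,*
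$$\mathbb E\,Z_D=\mathbb E\,D^\rho,\qquad \operatorname{Var}Z_D\le\operatorname{Var}D^\rho .$$

### 3.3 Discussion

Theorem 1 assumes nothing about what the sketch computes. For any target value, the mean squared error of $Z_D$ is at most that of $D^\rho$. The sample does not depend on $D$, so it serves all estimators of the sketch at once.

Some loss of overlap is necessary. Suppose the tables are promised to have the same $n$ keys, and we ask whether their binary values agree on every key. A random fingerprint decides this with $O(1)$ bits.

Now take two identical tables with $n/2$ zeros and $n/2$ ones. In the query table, exchange the keys of a random zero and a random one. This changes the answer. It changes the view of a row sample only if $J$ contains one of the two rows, which has probability at most $2\,\mathbb E|J|/n$. A row sample therefore needs $\Omega(n)$ rows.

## 4 Sketching Arbitrary Statistics

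A *statistic* is a real function $f$ on a set of finitely supported distributions over $\mathcal X\times\mathcal Y$. Its domain can express any promise about the join. Fix an error $\varepsilon>0$ and a tolerance $0<\delta\le1$.

**Definition 4 (Stability).** A distribution $P$ is *stable* if every distribution $P'$ with $(1-\delta)P\le P'\le(1+\delta)P$ lies in the domain of $f$ and has $|f(P')-f(P)|\le\varepsilon/2$.

This holds for small $\delta$ whenever $f$ is defined and continuous near $P$ among distributions with the same support. Pearson, Spearman and distance correlation of nonconstant columns all have this property, as do entropy and mutual information.

An *$(s,\alpha,\varepsilon,N)$-sketch for $f$* is an $s$-bit sketch over a universe of size at least $40N^2$, with an estimator that is within $\varepsilon$ of $f(P)$ with probability at least $0.9$. This must hold for all tables with at most $N$ rows each, overlap at least $\alpha$, and $P$ in the domain of $f$.

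Our reductions run such a sketch on moderately enlarged tables. Put
$$N_0(n)=n\left\lceil\frac{14\ln(40n)}{\alpha\delta^2}\right\rceil,\qquad C_0=240000.$$
The bounds below depend on $\delta$ only through $N_0$. We have not optimized the constants.

### 4.1 Whatever Can Be Sketched Can Be Sampled

**Theorem 2.** *Suppose $f$ has an $(s,\alpha,\varepsilon,N)$-sketch with $N\ge N_0(n)$, and let $\beta\ge40\alpha$. Then a row sample with at most $C_0\alpha s/\beta$ rows estimates $f(P)$ within $3\varepsilon$ with probability at least $0.9$. This holds for all tables with at most $n$ rows each, overlap at least $\beta$, and stable $P$.*

*Proof.* Let $\rho=2\alpha/\beta\le1/20$ and $L=N_0(n)/n$. Replace each row of both tables by $L$ copies, where copy $c$ of a row is the partner of copy $c$ of its partner. A lookup for a copy is answered by a lookup for the original row.

Now thin the enlarged pair. Each original pair of partners leaves $\mathrm{Bin}(L,\rho)$ surviving pairs. Since $\rho\ge2\alpha$, a Chernoff bound shows that all these counts lie in $(1\pm\delta/3)L\rho$, except with probability
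$$2n\exp(-\delta^2L\rho/27)\le1/20.$$
The independently drawn keys are distinct except with probability $2N^2/|U|\le1/20$.

When both events hold, the overlap is at least $\frac23\rho\beta\ge\alpha$, and the join distribution lies between $(1-\delta)P$ and $(1+\delta)P$. By stability, $D^\rho$ therefore lies in
$$G=[f(P)-\tfrac32\varepsilon,\ f(P)+\tfrac32\varepsilon]$$
with probability at least $0.8$.

Partition the line into half-open cells of length $3\varepsilon$, and put $p_C=\Pr[D^\rho\in C]$ for each cell $C$. The interval $G$ meets at most two cells, so one of them has $p_C\ge0.4$. Every cell that misses $G$ has $p_C\le0.2$.

Apply Theorem 1 to the estimators $\mathbf 1[D\in C]$. One sample gives unbiased estimates of all the $p_C$, and their variances sum to at most $\sum_Cp_C=1$. Let $\hat p_C$ be the average over 1000 independent samples. By Markov's inequality, with probability at least $0.95$,
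$$\sum_C(\hat p_C-p_C)^2<0.02.$$
In that case the errors in any two distinct cells sum to less than $0.2$. A cell with the largest $\hat p_C$ then meets $G$, and we output its midpoint, which is within $3\varepsilon$ of $f(P)$.

The samples contain at most $6000\rho s$ rows in expectation. We abort if they contain more than $120000\rho s=C_0\alpha s/\beta$, which has probability at most $0.05$. ∎

### 4.2 One Sketch for All Statistics of a Categorical Column

The sample in Theorem 2 depends on $f$, but a search engine may not know $f$ when it builds its index. Call $f$ *categorical* if permuting the names of the values in $\mathcal X$ preserves its domain and its value. Examples are mutual information, Cramér's $V$, the correlation ratio and the error of a functional dependency. The query column is unrestricted.

**Sketch Construction.** Suppose $\mathcal T_X$ has $n_X$ rows and $q$ distinct values, and value $v$ occurs $n_v$ times. The *harmonic sketch* with integer parameter $k\ge1$ is built as follows.

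1. Group the rows by value. Pad group $v$ with dummy rows of value $v$, which have no partners, until its size is the least power of two that is at least $\max(n_v,n_X/q)$.
2. Call the groups of a given padded size a *level*. Randomly order the groups within each level, and the rows within each group.
3. In each level, store the keys of the first $\lfloor k/a\rfloor$ rows of the $a$-th group, or of the whole group if it is smaller. A dummy row is stored as a marker.
4. Store the group size and the number of groups of each level.

The padded table has at most $2\sum_v(n_v+n_X/q)=4n_X$ rows. Group sizes lie in $[n_X/q,\,2n_X)$, so there are at most $2+\log_2q$ levels. The sketch therefore stores at most
$$k(1+\ln k)(2+\log_2q)$$
keys, and two integers per level.

**Theorem 3.** *Let $f$ be any categorical statistic with an $(s,\alpha,\varepsilon,N)$-sketch, where $N\ge N_0(4n)$. Let $\beta\ge160\alpha$ and $k\ge4C_0\alpha s/\beta$. Then $f(P)$ can be estimated within $3\varepsilon$, with probability at least $0.9$, from the harmonic sketch and $\mathcal T_Y$. This holds for all tables with at most $n$ rows each, overlap at least $\beta$, and stable $P$.*

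In particular, $k=O(s)$ always suffices.

*Proof.* From the integers in step 4, the estimator builds a canonical column with the same levels and groups as the padded table, using fixed names for the values. Its positions are triples $(\ell,a,b)$, meaning row $b$ of group $a$ in level $\ell$.

Call a bijection from these positions to the padded rows *admissible* if it maps groups onto groups. An admissible bijection $\pi$ assigns keys to the canonical column and so defines a table $\mathcal T^\pi$. This table has at most $4n$ rows and overlap at least $\beta/4$ with $\mathcal T_Y$. Its join distribution is a renaming of $P$, so it is stable and has the same value of $f$. By Theorem 2, one row sample with at most $k$ rows succeeds on every $\mathcal T^\pi$.

That sample reads only the canonical column, so the estimator can generate its seed, header and list $J$ by itself. It remains to supply the keys.

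The random orders in step 2 define a uniform admissible bijection $\pi$. The sketch stores the keys it assigns to
$$\Lambda=\{(\ell,a,b):ab\le k\}.$$
Within each level, sort the groups in decreasing order of the number of positions of $J$ they contain. The $a$-th group contains at most $k/a$ of them. Hence some permutation $\phi_J$ of the positions maps groups onto groups and satisfies $\phi_J(J)\subseteq\Lambda$.

Conditioned on the seed, the header and $J$, the bijection $\pi\circ\phi_J$ is uniform among admissible bijections. It is therefore independent of them. The sketch contains the keys that it assigns to $J$, so the estimator can complete a correctly distributed run of the row sample on $\mathcal T^{\pi\circ\phi_J}$. ∎

### 4.3 Optimality of Correlation Sketches

A Correlation Sketch of size $b$ hashes keys independently and uniformly to $[0,1]$, using the same function $h$ for all tables. It keeps the $b$ rows with the smallest hashes [17]. When the columns have few values, this construction is already enough, even if the query table is sketched too.

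**Theorem 4.** *Let $|\mathcal X|,|\mathcal Y|\le q$ and $\alpha\le1/(80q)$. Put $k=\lfloor2C_0q\alpha s\rfloor$ and $\ell=20(k+1)(k+n)$. Suppose $f$ has an $(s,\alpha,\varepsilon,N)$-sketch with $N\ge N_0(q\ell)$. Then the following hold for all tables with at most $n$ rows each and stable $P$.*

*(a) One can estimate $f(P)$ within $3\varepsilon$, with probability at least $0.85$, from $k$ independent draws from $P$ and nothing else.*

*(b) If the overlap is at least $\alpha$, one can do so with probability at least $0.8$ from two Correlation Sketches of size $\lceil40k/\alpha\rceil=O(qs)$.*

*Proof.* (a) Take two fixed columns in which every value of $\mathcal X$, and of $\mathcal Y$ respectively, occurs $\ell$ times. Suppose the true join has $n'\le n$ rows, and let $\ell'=n'\lfloor\ell/n'\rfloor>\ell-n$. Match the two columns uniformly at random, subject to having exactly $\ell'P(v,v')$ pairs with values $(v,v')$.

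The resulting join distribution is $P$, and the overlap is at least $1/(2q)\ge40\alpha$. Theorem 2 gives a row sample with at most $k$ rows for such tables. Its header and its list $J$ do not depend on $P$.

We imitate the lookup for a row of value $v$ with one draw $(V,V')\sim P$. If $V=v$, we return a uniform position with value $V'$. Otherwise we report no partner.

The true answers differ from these in three ways. They sample without replacement within each value of the first column. They choose partner positions without replacement within each value of the second. Finally, their match probabilities are smaller by the factor $\ell'/\ell$. The first two differences each cost at most $\binom k2/\ell$ in total variation, and the third costs at most $kn/\ell$. The sum is at most $1/20$.

(b) Assume $k\ge1$, as otherwise (a) suffices. The keys common to both sketches form an initial segment of $K_X\cap K_Y$ in hash order. They include every join key among the first $b$ keys of $K_X\cup K_Y$. The expected rank in this union of the $\min(k,n')$-th join key is at most
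$$k\,\frac{|K_X\cup K_Y|+1}{n'+1}\le\frac{2k}{\alpha}.$$
So for $b=\lceil40k/\alpha\rceil$, the sketches contain the first $\min(k,n')$ join rows with probability at least $0.95$.

To obtain independent draws without knowing $n'$, give each join key $z$ a rate-one Poisson process whose first arrival is at time $-\ln(1-h(z))$. In the merged process, the keys of successive arrivals are independent and uniform. The first $k$ arrivals involve only the first $\min(k,n')$ join keys, so the estimator can generate them. Now apply (a). ∎

## 5 Evaluation on Specific Statistics

### 5.1 Pearson Correlation

For values with range $C$ and variance at least $c$, Santos et al. show that $O(C^4/(c^2\varepsilon^2))$ joined rows suffice at constant confidence. The parameter that determines the sketch size is the kurtosis $\mathbb E(X-\mathbb EX)^4/(\operatorname{Var}X)^2$, which is at most $C^2/c$.

**Corollary 5.** *Let $\kappa\ge2$, $\varepsilon\le1/14$ and $\alpha\le1/240$. Let $f$ be Pearson correlation on joins whose two columns have positive variance and kurtosis at most $\kappa$. At overlap $\alpha$, Correlation Sketches of size $O(\kappa/(\alpha\varepsilon^2))$ estimate $f$ within $\varepsilon$ with probability at least $0.9$. Conversely, once $N$ exceeds a fixed polynomial in $\kappa/(\alpha\varepsilon)$, every $(s,\alpha,\varepsilon,N)$-sketch for $f$ has $s=\Omega(\kappa/(\alpha\varepsilon^2))$.*

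*Proof.* For the upper bound, standardize both joined columns, which changes neither the true nor the sample correlation. Each of $X,Y,X^2,Y^2,XY$ then has variance at most $\kappa$. By Chebyshev's inequality, $O(\kappa/\varepsilon^2)$ independent draws estimate all five means within $\varepsilon/10$ with probability at least $0.95$. The sample correlation is then within $\varepsilon$. The proof of Theorem 4(b) supplies these draws with probability at least $0.95$.

For the lower bound, let $\theta=1/\lfloor\kappa/2\rfloor$ and $r=1/\lfloor1/(7\varepsilon)\rfloor\in[7\varepsilon,14\varepsilon]$. For $\lambda\in\{0,r\}$, define
$$P_\lambda(0,0)=1-\theta,\qquad P_\lambda(a,b)=\theta(1+\lambda ab)/4\quad(a,b\in\{-1,1\}).$$
This is the distribution of a join with $n=4/(\theta r)$ rows, and its correlation is $\lambda$.

We check stability with $\delta=\varepsilon/5$. A variance is a minimum of mean squared deviations, so reweighting by factors in $1\pm\delta$ changes every variance by a factor in $1\pm\delta$. Apply this to the standardized $X$ and $Y$ and to $X\pm Y$. The covariance changes by at most $\delta$, and the correlation by at most $2\delta/(1-\delta)\le\varepsilon/2$.

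In the original units, each reweighted column has variance at least $(1-\delta)\theta$ and mean at most $\delta\theta$ in absolute value. Its centered $L^4$ norm is thus at most $(1+2\delta)\theta^{1/4}$, and its kurtosis is at most $2/\theta\le\kappa$. Both distributions are stable.

We may assume $s\le\kappa/(\alpha\varepsilon^2)$, so Theorem 4 applies with $q=3$ and polynomial $N$. Since $r>6\varepsilon$, part (a) distinguishes $P_0$ from $P_r$ with probability $0.85$ using $k\le6C_0\alpha s$ draws. But $H^2(P_0,P_r)\le\theta r^2$, so this requires $\sqrt{k\theta r^2}\ge0.7$. Hence $s=\Omega(\kappa/(\alpha\varepsilon^2))$. ∎

### 5.2 Functional Dependence

We now justify Example 2. It shows that Correlation Sketches cannot replace the harmonic sketch in Theorem 3. Consider the categorical statistic
$$f(P)=\sum_{v,v'}P(v,v')^2/P_X(v),$$
where $P_X$ is the first marginal. It equals 1 exactly when $X$ determines $Y$.

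**Uniform samples need $\Omega(\sqrt q)$ rows.** Let both tables have the same keys, and let each of $q$ values of $X$ occur twice. In one case, the two rows of each value share a random bit $Y$, so $f=1$. In the other, they get opposite bits in random order, so $f=1/2$. The sampled bits have the same law in both cases unless some value is sampled twice. With $b$ rows, that has probability $O(b^2/q)$.

**Grouped samples need $O(\alpha^{-2}\varepsilon^{-3})$ rows.** Draw a uniform row of $\mathcal T_X$, and then $t=\lceil2/(\alpha\varepsilon)\rceil$ independent uniform rows with the same value. Condition on the first row having a partner, which has probability at least $\alpha$.

Let $a_v$ be the fraction of rows of value $v$ that have partners. Under this conditioning $\mathbb E[1/a_v]\le1/\alpha$. So the probability that none of the $t$ rows has a partner is
$$\mathbb E(1-a_v)^t\le\mathbb E[1/(ta_v)]\le\varepsilon/2.$$
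Compare the $Y$ value of the initial row with that of the first of the $t$ rows that has a partner. The probability of observing agreement is within $\varepsilon/2$ of $f(P)$, so $O(1/(\alpha\varepsilon^2))$ trials suffice. For constant $\alpha$ and $\varepsilon$, storing these keys takes $O(\log|U|)$ bits, whatever $q$ is.

## 6 Related Work

**Sketches for Dataset Search.** Santos et al. [17] proved that their sketches yield a uniform sample of the join. Bessa et al. [2] and Daliri et al. [6] showed that weighted coordinated sampling improves on the guarantees of linear sketches for inner products, and the latter applied this to join-correlation. Santos, Korn and Freire [18] developed sampling sketches for mutual information. These works analyze particular methods. Theorem 1 compares sampling with all sketches.

**Lower Bounds.** Pagh, Stöckel and Woodruff [15] proved that min-wise hashing is essentially optimal for estimating intersection size, and Huang et al. [11] derived bounds for join aggregates from their result. These are the closest precedents for Theorem 4 and Corollary 5, and they already exhibit the rate $1/(\alpha\varepsilon^2)$. Hadar et al. [10] determined the communication needed to estimate the correlation of aligned Gaussian or binary samples.

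Ghazi, Kamath and Sudan [8] and Huang and Ye [12] characterize the communication complexity of permutation-invariant functions of aligned strings, over binary and fixed alphabets respectively. They allow interaction, but lose polynomial or alphabet-dependent factors. Theorems 1 and 2 are linear and independent of the alphabet.

**Simulation Theorems.** Our title follows Li, Nguyen and Woodruff [14], who reduced turnstile streaming algorithms to linear sketches. Lifting theorems such as [4, 9] convert interactive protocols into query algorithms, using gadgets whose size grows with the input. Theorem 1 is a one-message simulation that needs only a constant rate of thinning.

The closest technical idea is the comparison of independent noisy observations with erasures, due to Samorodnitsky [16] and Polyanskiy and Wu [19]. Ben-David and Blais [1] used it to replace nonadaptive noisy queries by exact ones. The hybrid argument in Appendix A.2 follows the way such comparisons tensorize. In our setting the keys become dependent once $M$ is known, and the labels (2) and Lemma 2 are what handle this. The final averaging step is an entropy analogue of the sampling lemma of Karger, Klein and Tarjan [13].

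**Universal Summaries.** For a single frequency vector, there are sketches that support large classes of sums [3]. Cohen, Geri and Pagh [5] emulate many sampling schemes at a harmonic overhead, and our allocation $k/a$ uses the same elementary idea. Cohen and Kaplan [7] characterize which functions admit good estimators from a coordinated sample. Theorem 3 instead compares one fixed sample with arbitrary sketches of a join.

## 7 Conclusion

A sketch that tolerates partial key overlap can be replaced by a row sample of comparable size. Designing a sketch for a stable statistic of a join thus reduces to deciding which rows to sample together. For columns with few values and small overlap, the uniform choice made by Correlation Sketches is enough. For categorical columns, the harmonic sketch is enough.

We do not know whether the factor 40 in overlap can be brought arbitrarily close to 1, or whether the simulation can preserve running time. Theorems 1–3 also use the whole query table at estimation time. A version for large value sets that samples both tables remains open.

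## A Appendix: Proof of Theorem 1

### A.1 Eliminating One Key

For a signed measure $\sigma$ and a function $b:U\to\mathbb R$, write $\sigma(b)=\sum_\omega\sigma(\omega)b(\omega)$.

**Lemma 1.** *Let $g,g'$ be densities on $U$. Let $O\sim Q_g$, and let $w$ have density $(8+g)/9$.*

*(a) For every $b:U\to\mathbb R$, we have $\mathbb E\,\sigma_O(b)=\mathbb E\,b(w)$ and $\mathbb E[\sigma_O(b)^2]\le\mathbb E[b(w)^2]$.*

*(b) $H(Q_g,Q_{g'})\le H(g,g')$.*

*Proof.* (a) Adding a constant to $b$ shifts both random variables by that constant, so we may assume $\mathbb E_ub=0$. Then $\sigma_\bot(b)=0$ and $\sigma_{(\omega,t)}(b)=t\,b(\omega)$. By (2),
$$\mathbb E\,\sigma_O(b)=\tfrac19\,\mathbb E_u[(g-1)b]=\mathbb E\,b(w).$$
Since $\mathbb E\xi^2=2$,
$$\mathbb E[\sigma_O(b)^2]\le\tfrac8{81}\,\mathbb E_u[(\sqrt g+1)^2b^2].$$
This is at most $\mathbb E[b(w)^2]$, because
$$\frac{8+g}9-\frac8{81}(\sqrt g+1)^2=\frac{(\sqrt g-8)^2}{81}\ge0.$$

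(b) For $\tau\ne0$, let $e_\tau\in L^2(\mathbb R)$ be the square root of the density of $\tau\xi$:
$$e_\tau(t)=|\tau|^{-1/2}\exp(-t/(2\tau))\,\mathbf 1[t/\tau>0].$$
On each side of $\tau=0$, this is a smooth curve of unit vectors. Its derivative with respect to $\ln|\tau|$ is orthogonal to $e_\tau$ and has squared norm $\mathbb E(\xi-1)^2/4=1/4$.

For $\gamma\ge-1$, define $\psi(0)=0$ and otherwise
$$\psi(\gamma)=\tfrac12|\gamma|\,e_{\tau(\gamma)},\qquad \tau(\gamma)=\frac{4(\gamma+2)}{9\gamma}.$$
Since $\frac{d}{d\gamma}\ln|\tau(\gamma)|=-\frac2{\gamma(\gamma+2)}$, for $\gamma\neq0$ we get
$$\|\psi'(\gamma)\|^2=\frac14\left(1+\frac1{(\gamma+2)^2}\right)\le\frac12.$$
The curve $\psi$ is continuous at 0, so it is $2^{-1/2}$-Lipschitz on $[-1,\infty)$.

On labels other than $\bot$, the square root of the density of $Q_g$ relative to $u\times\text{Lebesgue}$ is $\psi(\sqrt{g(\omega)}-1)$, evaluated at $t$. These labels therefore contribute at most $\frac12H^2(g,g')$ to $H^2(Q_g,Q_{g'})$.

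The label $\bot$ has probability $1-\eta_g^2$, where $\eta_g=H(g,1)/2\le2^{-1/2}$. The function $\sqrt{1-\eta^2}$ is 1-Lipschitz on $[0,2^{-1/2}]$, and the triangle inequality gives $|\eta_g-\eta_{g'}|\le H(g,g')/2$. So $\bot$ contributes at most $\frac14H^2(g,g')$, and the total is at most $\frac34H^2(g,g')$. ∎

### A.2 Mean and Variance

Fix the seed and $R=\{1,\dots,d\}$, and write $M_i=(M,O_{i+1},\dots,O_d)$.

For each $i\in R$, use new independent randomness to define $w_i$. It equals $x_i$ with probability $1/9$, and is a fresh uniform key otherwise. Give the key $w_i$ to the partner of row $i$, if there is one, and give fresh uniform keys to all other rows of $\mathcal T_Y$. Averaged over $R$, this is exactly the $\rho$-thinning.

Let $B(M,w_1,\dots,w_d)$ be the average of $D$ over the keys of those other rows. After averaging over everything, $B$ has the same mean as $D^\rho$. By Jensen's inequality, its second moment is no larger. For $0\le i\le d$, define
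$$Z_i=\sum_{y_{i+1},\dots,y_d}B(M,w_1,\dots,w_i,y_{i+1},\dots,y_d)\prod_{j>i}\sigma_{O_j}(y_j).$$
Then $Z_d=B(M,w)$. Also $Z_0=Z_D$, because $\sigma_\bot=u$, every $\sigma_O$ has mass one, and $B$ ignores the coordinates of rows without partners.

Condition on $x_{<i}$, $w_{<i}$ and $M_i$. The vector $w_{<i}$ is generated from $x_{<i}$ by independent randomness, so $x_i$ has conditional density $g_i$. Hence $w_i$ has conditional density $(8+g_i)/9$, while $O_i$ has conditional law $Q_{g_i}$.

Under this conditioning, there is a fixed function $b$ with $Z_i=b(w_i)$ and $Z_{i-1}=\sigma_{O_i}(b)$. Lemma 1(a) gives
$$\mathbb EZ_{i-1}=\mathbb EZ_i,\qquad \mathbb EZ_{i-1}^2\le\mathbb EZ_i^2.$$
Chaining over $i$, and then averaging over $R$ and the seed, proves the claims about the mean and variance.

### A.3 Sample Size

Keep the seed and $R$ fixed. Let $W_i(\cdot\mid x_{\le i})$ be the conditional law of $M_i$ given $x_{\le i}$. We write it as a density, using counting measure on the discrete components and Lebesgue measure on the weights $t$.

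For $j\le i$, define the *sensitivity*
$$S_j(W_i)=\mathbb E\,H^2\big(W_i(\cdot\mid x_{\le i}),\ W_i(\cdot\mid x_{\le i}^{(j)})\big),$$
where $x_{\le i}$ is uniform and $x^{(j)}_{\le i}$ is obtained from it by redrawing coordinate $j$.

**Lemma 2.** *If $j<i$, then $S_j(W_{i-1})\le S_j(W_i)$.*

*Proof.* For $z\in U^{i-1}$, put $\overline W(m\mid z)=\mathbb E_{\omega\sim u}W_i(m\mid z,\omega)$. Let $g_{z,m}$ be the density $g_i$ when $x_{<i}=z$ and $M_i=m$, taking $g_{z,m}=1$ if $\overline W(m\mid z)=0$. By Bayes' rule and the construction,
$$W_i(m\mid z,\omega)=\overline W(m\mid z)\,g_{z,m}(\omega),\qquad W_{i-1}(m,o\mid z)=\overline W(m\mid z)\,Q_{g_{z,m}}(o). \tag{4}$$
For any $z,z'$, Lemma 1(b) now gives
$$
\begin{aligned}
\mathrm{Aff}\big(W_{i-1}(\cdot\mid z),W_{i-1}(\cdot\mid z')\big)
&=\int\sqrt{\overline W(m\mid z)\overline W(m\mid z')}\ \mathrm{Aff}(Q_{g_{z,m}},Q_{g_{z',m}})\,dm\\
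&\ge\int\sqrt{\overline W(m\mid z)\overline W(m\mid z')}\ \mathrm{Aff}(g_{z,m},g_{z',m})\,dm\\
&=\mathbb E_{\omega\sim u}\,\mathrm{Aff}\big(W_i(\cdot\mid z,\omega),W_i(\cdot\mid z',\omega)\big).
\end{aligned}
$$
Take $z$ uniform and $z'=z^{(j)}$, and use $H^2=2-2\,\mathrm{Aff}$. ∎

The first identity in (4) also gives
$$S_i(W_i)=2\,\mathbb E\big[1-(\mathbb E_u\sqrt{g_i})^2\big]\ \ge\ \mathbb E\,H^2(g_i,1)=4\Pr[i\in J].$$
The same computation applies to $S_i(W_d)$, with $g_i$ replaced by the conditional density of $x_i$ given $M$ and $x_{R\setminus\{i\}}$. By (1), it yields
$$S_i(W_d)\le2\,I(M;x_i\mid x_{R\setminus\{i\}}).$$
Repeated use of Lemma 2 gives $S_i(W_i)\le S_i(W_d)$. Therefore, for $i\in R$,
$$\Pr[i\in J\mid R]\le\tfrac12\,I(M;x_i\mid x_{R\setminus\{i\}}). \tag{5}$$

It remains to average over $R$, with the rows in their original numbering. The set $R$ is independent of $(M,x)$, and each row belongs to it independently with probability $p=9\rho$. Hence
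$$\mathbb E_R\sum_{i\in R}I(M;x_i\mid x_{R\setminus\{i\}})=\frac p{1-p}\,\mathbb E_R\sum_{i\notin R}I(M;x_i\mid x_R).$$
For each fixed $R$, independence of the keys and subadditivity of conditional entropy give
$$\sum_{i\notin R}I(M;x_i\mid x_R)\le I(M;x_{R^c}\mid x_R)\le s\ln2.$$
Combining these with (5) and $\rho\le1/20$, we obtain for every seed
$$\mathbb E|J|\le\frac{9\rho}{2(1-9\rho)}\,s\ln2\le6\rho s.$$
This completes the proof of Theorem 1. ∎
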